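\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{note}[theo]{Note}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hz}{\widehat{\mathbf{z}}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[PhaseLift for analytic signals]{The PhaseLift threshold for analytic signals and generic bandlimited windows sampled at most once per frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

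\begin{abstract}
Li, Wang and Han showed that a generic analytic signal in $\C^N$ is determined up to sign by $3\lfloor\frac N2\rfloor+1$ magnitudes of its short-time Fourier transform (STFT) with bandlimited windows. We ask how far this number can be lowered if the signal is to be found by the semidefinite program PhaseLift. Let the windows have a common bandlimit $2\le B\le\lceil\frac N2\rceil$, and suppose that each window is sampled at most once at each frequency. The number of windows, their positions and the frequencies are otherwise arbitrary. We prove that, for generic windows, the least number of measurements from which PhaseLift recovers a generic analytic signal is exactly $\lfloor\frac{3N}2\rfloor$. With fewer measurements it fails on an open set of signals. The threshold equals the count of Li, Wang and Han for odd $N$ and is one less for even $N$. The same number of measurements also suffices with any window of their single-window theorem, used at three positions. Finally, without any genericity of the windows, we show that their $(\frac{3N}2-1)$-measurement scheme for even $N$, and every proper subset of their single-window scheme for odd $N$, leave more than one feasible matrix for an open set of signals.
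\end{abstract}
\maketitle

\section{Introduction}
In phase retrieval one seeks a vector $x$ from the moduli $|\ell(x)|$ of finitely many linear forms. The squared moduli are linear in $xx^*$. PhaseLift \cite{CSV} exploits this by minimizing the trace over all positive semidefinite matrices that fit the data. There are thus two measurement counts of interest: the number that determines $x$, and the number from which the convex program finds it. This paper is about the second one.

Our measurements come from the short-time Fourier transform (STFT). For a window $\w\in\C^N$ and a step $0<L<N$, it is given by
\begin{equation}\label{stft}
\widehat y^{\,\w}_{k,m}=\sum_{t=0}^{N-1}\z_t\w_{mL-t}e^{-2\pi\ii kt/N}
=\frac1N\sum_{l=0}^{N-1}\hz_{k+l}\hw_l\,\omega^{lm},\qquad\omega=e^{2\pi\ii L/N}.
\end{equation}
Here hats denote the discrete Fourier transform, $k$ is the frequency, $0\le m<\lceil N/L\rceil$ is the position, and subscripts are read modulo $N$. Uniqueness and convex recovery from STFT magnitudes are studied in \cite{BChE,JEH}. Several windows used at one position give the coded diffraction patterns of \cite{CLS}.

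Throughout, $n=\lfloor\frac N2\rfloor$. A signal $\z$ is \emph{analytic} if $\hz_k=0$ for $n<k<N$, the entry $\hz_0$ is real, and, for even $N$, so is $\hz_n$ (see \cite[Proposition 2.1]{LWH}). We identify $\z$ with $x=(\hz_0,\dots,\hz_n)$. These vectors form a real subspace $\X\subset\C^{n+1}$ of dimension $N$. A window is \emph{$B$-bandlimited} if $\hw$ is supported in $\{0,\dots,B-1\}$. Any other band of length $B$ reduces to this one by relabelling the frequencies.

Li, Wang and Han \cite{LWH} recover a generic analytic signal from $3n+1$ STFT magnitudes, finding each Fourier coefficient as the common point of three circles. For even $N$ and analytic windows they use $3n-1$ magnitudes. Both counts exceed the number of unknowns by about one half. We show that, for generic windows, convex recovery needs this excess.

\subsection{Main result}
A \emph{pattern} is a finite set $\Omega$ of triples $(s,k,m)$ with $1\le s\le M$. Together with windows $\w^{(1)},\dots,\w^{(M)}$, it prescribes the measurements $|\widehat y^{\,\w^{(s)}}_{k,m}|$. We call $\Omega$ \emph{simple} if no two of its triples have the same pair $(s,k)$.

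Each measurement is the modulus of a linear form $\ell(x)=\sum_i\ell_ix_i$, called a \emph{row}. For a Hermitian matrix $X$ put $\ell[X]=\sum_{i,j}\ell_iX_{ij}\overline{\ell_j}$. We say that $X$ is \emph{feasible} for $x$ if
\begin{equation}\label{feas}
X\succeq0,\qquad\ell[X]=|\ell(x)|^2\ \text{ for all rows }\ell,\qquad X_{0n}\in\R\ \text{ if $N$ is even}.
\end{equation}

\begin{defi}
A signal $x\in\X$ is \emph{semidefinitely determined} if $xx^*$ is the only feasible matrix. It is \emph{recovered by PhaseLift} if $xx^*$ is the only feasible matrix of least trace. A statement holds for \emph{generic} signals, or for generic windows, if it holds outside the zero set of a nonzero real polynomial on $\X$, or on the space $\C^{MB}$ of window coefficients.
\end{defi}

The first property implies the second, and $xx^*$ gives $\pm x$ when $x_0\neq0$. The next statement collects Theorems \ref{upper}, \ref{lower} and \ref{special}.

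\begin{theo}\label{main}
Let $2\le B\le\lceil\frac N2\rceil$.
\begin{enumerate}
\item There is a simple pattern of size $\lfloor\frac{3N}2\rfloor$ for which, with three generic $B$-bandlimited windows, a generic analytic signal is semidefinitely determined. The same number of measurements suffices with any single $B$-bandlimited window satisfying $\hw_0\hw_1\ne0$, used at three positions.
\item Let $\Omega$ be any simple pattern with $\#\Omega<\lfloor\frac{3N}2\rfloor$. For generic $B$-bandlimited windows, there is a nonempty open set of analytic signals that PhaseLift does not recover.
\item Consider a proper subset of the measurements of \cite[Theorem 3.5]{LWH} with $N$ odd, or the $\frac{3N}2-1$ measurements of \cite[Theorem 3.8]{LWH} with $N$ even. For all windows allowed in those theorems, there is a nonempty open set of analytic signals that are not semidefinitely determined.
\end{enumerate}
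\end{theo}

\begin{rem}
Part (2) says nothing about exceptional windows, and it does not cover one window sampled at several positions at the same frequency. However, every pattern becomes simple when each translate of a window is counted as a window of its own. Hence any $B$-bandlimited STFT scheme with fewer than $\lfloor\frac{3N}2\rfloor$ measurements fails on an open set after almost every perturbation of its translated windows within the band. The schemes in part (1) survive all small perturbations of this kind.
\end{rem}

The proof of part (2) also gives a bound that involves no algorithm. Call $x\in\X$ \emph{ambiguous} if some $x'\in\X\setminus\{\pm x\}$ has the same measurements.

\begin{prop}\label{zariski}
Let $N$ be odd, let $2\le B\le\lceil\frac N2\rceil$, and let $\Omega$ be simple with $\#\Omega<3n+1$. For generic $B$-bandlimited windows, no nonzero polynomial in $\C[x_0,\dots,x_n]$ vanishes at all ambiguous signals. In particular, some signal with $x_0x_1\cdots x_n\neq0$ is ambiguous.
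\end{prop}

For $B=2$ the number $3n+1$ is sharp here as well, by Theorem \ref{upper}.

\subsection{Comparisons with the existing results}
In this subsection $d=n+1$.

\begin{note}
Almost every vector of $\C^d$ is determined up to phase by $2d$ generic rows \cite{BCE,HRWX}, and Xu \cite{Xu} recently proved that $2d-1$ rows never suffice. For odd $N$ and $B=d$, these generic rows are realized by $N+1$ generic windows sampled at $k=0$. So within the setting of Theorem \ref{main}(2), uniqueness can hold with $N+1$ measurements, while PhaseLift needs $\lfloor\frac{3N}2\rfloor$. We know of no earlier lower bound for convex recovery of generic signals from STFT magnitudes, beyond the bounds for uniqueness.
\end{note}

\begin{note}
Finkelstein \cite{Fi} showed that $3d-2$ rows are needed to determine \emph{every} vector of $\C^d$, by considering a vector on which $d-1$ rows vanish. See \cite{HMW} for stronger bounds of this kind. Such bounds may be witnessed by a null set of signals, so they do not apply to generic recovery. Our proof starts from Finkelstein's vector. The new work is to choose the vanishing rows, inside a suitable frequency interval, so that the resulting ambiguity is nondegenerate. It can then be deformed into higher-rank solutions for an open set of signals.
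\end{note}

\begin{note}
Pohl, Yang and Boche \cite{PYB} obtain semidefinite recovery of generic vectors from $4d-4$ explicit rows. With measurement matrices of higher rank, $2d$ measurements suffice \cite{BDK}. Part (1) of Theorem \ref{main} is the recursion of \cite{LWH} combined with the known fact that semidefinite relaxation is exact for trilateration \cite{ZSY}.

The closest analogue of part (2) is in rigidity theory. Jord\'an and Nguyen \cite{JN} asked whether a generically universally rigid graph on the line has at least $2|V|-3$ edges. Dantas e Moura, Jord\'an and Silverman \cite{DJS} proved the bound $\frac32|V|$ for $|V|\ge6$. Lemma \ref{spheres} below is a planar counterpart of their degree-two extension argument.
\end{note}

\section{Preliminary}
Let $B\le\lceil\frac N2\rceil$. By \eqref{stft}, and dropping the factor $\frac1N$, the row of $(s,k,m)$ is
\begin{equation}\label{row}
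\ell(x)=\sum_{l=0}^{B-1}\hw^{(s)}_l\omega^{lm}x_{k+l},\qquad 1-B\le k\le n,
\end{equation}
where $x_i=0$ for $i\notin[0,n]$. There is no wrap-around because $n+B\le N$. The remaining frequencies give the zero row and are discarded. The \emph{support} of the row \eqref{row} is the integer interval $[k,k+B-1]\cap[0,n]$. We order the rows of a simple pattern lexicographically by $(k,s)$. Then both endpoints of the supports are nondecreasing.

A matrix $X\succeq0$ is the Gram matrix $X_{ij}=\langle\xi_i,\xi_j\rangle$ of vectors in a complex Hilbert space, and then $\ell[X]=\|\sum_i\ell_i\xi_i\|^2$. There is an orthonormal basis in which $\xi_0$ has real coordinates, and if $X_{0n}$ is real we can require the same of $\xi_n$. So every matrix satisfying \eqref{feas} is a sum of matrices $yy^*$ with $y\in\X$. In other words, \eqref{feas} already uses the smallest convex cone containing the lifted analytic signals.

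Let $\F\subset\X$ be the set of signals not recovered by PhaseLift. Thus $x\in\F$ exactly when some feasible $X\ne xx^*$ has $\tr X\le\|x\|^2$. Adding measurements can only shrink $\F$. The set $\F$ is semialgebraic, and so is the set of signals that are not semidefinitely determined. Each of them therefore has an interior point as soon as it has positive measure.

A Hermitian matrix is \emph{Lorentzian} if it has one positive eigenvalue and all its other eigenvalues are negative. Coordinates on $\C^{r+1}$ are numbered $0,\dots,r$, and $e_0,\dots,e_r$ is the standard basis.

\section{Main results}
\subsection{Several lemmas}

\begin{lem}\label{ball}
Let $H$ be Lorentzian on $\C^{r+1}$, $r\ge1$. The open set $\{u:uu^*-H\succ0\}$ is nonempty. If $H_{0r}$ is real, it contains a vector with $u_0,u_r\in\R$.
\end{lem}
\begin{proof}
The matrix $uu^*-H$ has at least $r$ positive eigenvalues, and its determinant is $\det(-H)(1-u^*H^{-1}u)$. So it is positive definite exactly when $u^*H^{-1}u>1$. This gives the first claim. For the second it suffices, by scaling, to find $u$ with real $u_0,u_r$ and $u^*H^{-1}u>0$.

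Suppose that a nonzero real combination $c$ of $e_0,e_r$ has $c^*Hc\ge0$. Then $u=Hc+\varepsilon c$ works for small $\varepsilon>0$, since $u^*H^{-1}u=c^*Hc+2\varepsilon\|c\|^2+O(\varepsilon^2)$. Otherwise $H$ is negative definite on the span of $e_0,e_r$. Its $H$-orthogonal complement then contains $c$ with $c^*Hc>0$, and $u=Hc$ works, with $u_0=u_r=0$.
\end{proof}

\begin{lem}\label{regular}
Let $\Lambda$ be a linear map from Hermitian matrices to $\R^q$, and put $\Phi(p,v)=\Lambda(pv^*+vp^*)$. Suppose that $\Phi$ has a zero $(p,v)$ at which its differential is onto and $\tr(pv^*+vp^*)\ne0$. Then $\Lambda$ is onto, and $\ker\Lambda$ contains a Lorentzian matrix of positive trace.
\end{lem}
\begin{proof}
The differential of $\Phi$ factors through $\Lambda$, so $\Lambda$ is onto. Changing the sign of $v$, we may assume that the trace is positive. For small $\varepsilon>0$, the implicit function theorem gives $(\tilde p,\tilde v)$, tending to $(p,v)$ as $\varepsilon\to0$, with $\Phi(\tilde p,\tilde v)=\varepsilon\Lambda(\mathrm{Id})$. The matrix $H=\tilde p\tilde v^*+\tilde v\tilde p^*-\varepsilon\,\mathrm{Id}$ lies in $\ker\Lambda$, has positive trace, and is negative definite on $\tilde p^\perp$.
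\end{proof}

\begin{lem}\label{spheres}
Let $a_1,a_2,a_3\in\C$ be noncollinear, and let $A_1,A_2,A_3$ be noncollinear points of an infinite-dimensional real Hilbert space. For all $y$ in some nonempty open subset of $\C$, there is a point $Y$ with $\|Y-A_j\|=|y-a_j|$ for $j=1,2,3$.
\end{lem}
\begin{proof}
Translate so that $a_3=0$ and $A_3=0$. Let $G,G'\succ0$ be the real Gram matrices of $(a_1,a_2)$ and $(A_1,A_2)$, and let $D=G-G'$. Write $y=\sigma_1a_1+\sigma_2a_2$ and $Y=\pi_1A_1+\pi_2A_2+f$ with $f\perp A_1,A_2$. The three conditions become
\[
2(G\sigma-G'\pi)=(D_{11},D_{22})^T,\qquad\|f\|^2=R:=\sigma^TG\sigma-\pi^TG'\pi .
\]
The first equation makes $\pi$ an affine function of $\sigma$, so $R$ is a polynomial in $\sigma$ of degree at most two. If $R$ is positive somewhere, we are done.

Suppose $R\le0$ everywhere. Its quadratic part $G-GG'^{-1}G$ is then negative semidefinite, which means $D\succeq0$. Moreover $R$ attains its maximum. Since $\nabla R=2G(\sigma-\pi)$, at the maximum we have $\pi=\sigma$ and $R=\sigma^TD\sigma$. Hence $D\sigma=0$, and the first equation gives $D_{11}=D_{22}=0$. Thus $D=0$, so $R\equiv0$ and every $y$ works.
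\end{proof}

\subsection{The first main result: $\lfloor\frac{3N}2\rfloor$ measurements suffice}

\begin{theo}\label{upper}
Let $2\le B\le\lceil\frac N2\rceil$. Let $\w^{(1)},\w^{(2)},\w^{(3)}$ be $B$-bandlimited windows, not necessarily distinct, with $\hw^{(j)}_0\neq0$. Choose positions $m_j$ such that the three numbers $\lambda_j=\omega^{m_j}\hw^{(j)}_1/\hw^{(j)}_0$ are noncollinear. Take the $\lfloor\frac{3N}2\rfloor$ triples
\begin{equation}\label{scheme}
(1,n,m_1)\quad\text{and}\quad(j,k,m_j),\quad 0\le k\le n-1,\ j=1,2,3,
\end{equation}
where $(3,0,m_3)$ is omitted if $N$ is even. Then a generic analytic signal is semidefinitely determined. If $N$ is odd and $B=2$, this holds whenever $x_1\cdots x_n\ne0$.
\end{theo}

The hypothesis holds for three generic windows. It also holds for one window with $\hw_0\hw_1\neq0$ at three distinct positions, because the $\lambda_j$ are then distinct points of a circle.

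\begin{proof}
Up to constants, the rows at frequency $k<n$ are $x_k+\alpha_{kj}$, where $\alpha_{kj}$ is a linear form in $x_{k+1},\dots,x_n$ whose coefficient of $x_{k+1}$ is $\lambda_j$. Assume that $x_n\neq0$ and that $\alpha_{k1},\alpha_{k2},\alpha_{k3}$ are noncollinear for each $k$. These conditions are generic, as one sees by testing $x=e_{k+1}$. For $B=2$ they say that $x_1\cdots x_n\neq0$. For even $N$ assume also that $\Re(\alpha_{02}-\alpha_{01})\neq0$. This is generic because $n\ge2$, so that $x_1$ ranges over $\C$.

Let a feasible $X$ be the Gram matrix of $\xi_0,\dots,\xi_n$. The first measurement gives $\xi_n=x_n\xi$ for a unit vector $\xi$. Suppose that $\xi_i=x_i\xi$ for all $i>k$, and write $\xi_k=y\xi+f$ with $f\perp\xi$. The measurements at frequency $k$ say that
\[
|y+\alpha_{kj}|^2+\|f\|^2=|x_k+\alpha_{kj}|^2 .
\]
Subtracting, we get $\Re\big((y-x_k)\overline{(\alpha_{kj}-\alpha_{k1})}\big)=0$. With three measurements this forces $y=x_k$. If $k=0$ and $N$ is even, then $X_{0n}=yx_n$ is real, so $y-x_0$ is real and two measurements force $y=x_0$. In both cases $f=0$ follows. By induction $X=xx^*$.
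\end{proof}

\subsection{The second main result: the lower bound for generic windows}
Fix $2\le B\le\lceil\frac N2\rceil$ and a simple pattern. Some frequencies may be sampled heavily, so we first locate an interval in which measurements are scarce.

A \emph{link} is a pair $\{g-1,g\}$. Let $0\le a<b\le n$ and $r=b-a$. A row \emph{crosses} $[a,b]$ if its support contains a link of $[a,b]$. Since $B\ge2$, every other row is supported in $[0,a]$ or in $[b,n]$. Given parameters $\tau=(\tau_i)_{i\notin[a,b]}$, set $\tau_a=\tau_b=1$ and define $E_\tau:\C^{r+1}\to\C^{n+1}$ by
\[
(E_\tau u)_i=\tau_iu_0\ \ (i\le a),\qquad (E_\tau u)_i=u_{i-a}\ \ (a\le i\le b),\qquad (E_\tau u)_i=\tau_iu_r\ \ (i\ge b).
\]
The \emph{reduced rows} of $[a,b]$ are the following forms, in this order:
\begin{itemize}
\item the coordinate $u_0$, if some row is supported in $[0,a]$;
\item the forms $\ell\circ E_\tau$, for the rows $\ell$ that cross $[a,b]$;
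\item the coordinate $u_r$, if some row is supported in $[b,n]$.
\end{itemize}
For every row $\ell$, the form $\ell\circ E_\tau$ is a multiple of a reduced row. The supports of the reduced rows are subintervals of $[0,r]$ with nondecreasing endpoints. Let $\nu(a,b)$ be the number of reduced rows, and define the \emph{excess}
\[
\epsilon(a,b)=\nu(a,b)-3(b-a).
\]
We call a parameter $\tau$ with nonzero entries \emph{bad} if $\F$ has positive measure in the real subspace $\X_\tau=\X\cap E_\tau(\C^{r+1})$. For $[a,b]=[0,n]$ the parameter space is a single point.

\begin{lem}\label{bad}
\textup{(1)} If all $\tau$ in a nonempty open set are bad, then $\F$ has an interior point.

\textup{(2)} Let $\tau$ have nonzero entries. Suppose that $H$ is Lorentzian, that $\ell[H]=0$ for all reduced rows, and that $\tr(E_\tau HE_\tau^*)\ge0$. For even $N$, suppose also that $\tau_0\overline{\tau_n}H_{0r}\in\R$. Then $\tau$ is bad.
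\end{lem}
\begin{proof}
(1) On the signals with no zero entry, put $\tau_i=x_i/x_a$ for $i<a$ and $\tau_i=x_i/x_b$ for $i>b$. This map is a submersion, and its fibres have full measure in the spaces $\X_\tau$. By Fubini's theorem, $\F$ has positive measure.

(2) There is $u$ with $E_\tau u\in\X$ and $uu^*-H\succ0$. For odd $N$ this follows from Lemma \ref{ball} by adjusting the phase of $u$. For even $N$, apply that lemma in the coordinates $(\tau_0u_0,u_1,\dots,u_{r-1},\tau_nu_r)$. The corresponding signals $x=E_\tau u$ form an open subset of $\X_\tau$. For each of them, $E_\tau(uu^*-H)E_\tau^*$ is feasible, differs from $xx^*$, and has trace at most $\|x\|^2$.
\end{proof}

We say that $[a,b]$ is \emph{critical} if $r\ge2$, $\epsilon(a,b)\in\{0,-1\}$, and
\begin{equation}\label{critical}
\epsilon(a,a+i)\ge1,\qquad\epsilon(a+i,b)\ge\epsilon(a,b)+1\qquad(0<i<r).
\end{equation}
Number the reduced rows of a critical interval $\ell_1,\dots,\ell_\nu$, where $\nu=3r$ or $3r-1$. By the first inequality, at least $3i$ of their supports start at or before $i-1$, so the support of $\ell_{3i}$ does. By the second, at least $\nu-3i$ supports end at or after $i+1$, so the support of $\ell_{3i+1}$ does. Since the endpoints are nondecreasing and each crossing row contains a link, we obtain:
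\begin{equation}\label{chain}
\text{if $\ell_\rho$ comes from a crossing row, its support contains $g-1$ and $g$ for $g=\lceil\rho/3\rceil$.}
\end{equation}

\begin{exam}
Let $N=7$ and $B=3$. Take $1,2,2,1,2,1$ measurements at the frequencies $k=-2,\dots,3$. The interval $[0,3]$ is critical, with excess $0$. The nine supports, grouped as in \eqref{chain}, are
\[
\{0\},\ \{0,1\},\ \{0,1\}\ \big|\ \{0,1,2\},\ \{0,1,2\},\ \{1,2,3\}\ \big|\ \{2,3\},\ \{2,3\},\ \{3\}.
\]
We shall work near the vector on which the middle row of each group vanishes.
\end{exam}

\begin{lem}\label{key}
Let $[a,b]$ be critical, take its reduced rows at $\tau=0$, and let $I=\{2,5,\dots,3r-1\}$. Define $\Lambda(H)\in\R^{3r}$ to consist of the numbers $\ell_\rho[H]$, followed by $\Im H_{0r}$ if $\nu=3r-1$. The following hold for generic windows.

\textup{(1)} There are $p\ne0$ and $v$ which satisfy the hypotheses of Lemma \ref{regular}, and $\ell_\rho(p)=0\ne\ell_\rho(v)$ for all $\rho\in I$. The rows indexed by $I$ are independent. The other $2r$ components of $\Phi(p,\cdot)$ are independent over $\R$.

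\textup{(2)} If $\nu=3r$, the map $H\mapsto(\Lambda(H),H_{0r})$ is onto $\R^{3r}\times\C$.
\end{lem}

\begin{proof}
{\bf Step 1: Complexification.}
Write $w$ for the list of window coefficients, and replace $\overline w$ by independent variables $w'$. Let $\ell'_\rho$ be the rows formed from $w'$ and $\overline\omega$. For any complex matrix $H$, read $\ell_\rho[H]$ as $\sum\ell_{\rho i}H_{ij}\ell'_{\rho j}$. Let $p$ and $p'$ be the vectors of signed maximal minors of $(\ell_\rho)_{\rho\in I}$ and $(\ell'_\rho)_{\rho\in I}$. For unknowns $v,v'\in\C^{r+1}$, put $H_{ij}=p_iv'_j+v_ip'_j$ and consider the $2r$ linear equations
\begin{equation}\label{system}
\ell_\rho[H]=0\quad(\rho\notin I),\qquad\text{together with }H_{0r}=\gamma H_{r0}\text{ if }\nu=3r-1 .
\end{equation}
The multiples of $(p,-p')$ are solutions, which we call trivial. We say that a further equation \emph{closes} the system if the $2r+1$ equations have only the trivial solutions. We claim that, for $\gamma=1$ and some $(w,w')$ with $p,p'\neq0$, each of the equations $\ell_\rho(v)=0$ ($\rho\in I$) and $\tr H=0$ closes \eqref{system}.

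This claim implies (1). It asserts that certain minors are nonzero polynomials in $(w,w')$, so these minors are also nonzero at $(w,\overline w)$ for generic $w$. For such $w$, the real system obtained by putting $v'=\overline v$ has rank $2r$. It therefore has a solution $v\notin\ii\R p$, and this solution has $\ell_\rho(v)\ne0$ for $\rho\in I$ and $\tr H\neq0$. For $\rho\in I$, the $\rho$-th component of $\Phi$ vanishes at $(p,v)$ and has differential
\begin{equation}\label{diff}
2\Re\big(\ell_\rho(\delta p)\overline{\ell_\rho(v)}\big).
\end{equation}
These $r$ functionals are independent and do not involve $\delta v$. The other $2r$ differentials are independent in $\delta v$. So the differential of $\Phi$ is onto.

It suffices to prove the claim with $\gamma=0$, and with $H_{11}=0$ in place of $\tr H=0$. Indeed, this version persists for some small $\gamma\ne0$. The nonzero matrix $H$ solving \eqref{system} is then unique up to a scalar and has $H_{11}\neq0$, so $\sum_i\beta^iH_{ii}\ne0$ for some $\beta\neq0$. Now divide the $l$-th coefficient of each window in $w$ by $\alpha^l$, and of each window in $w'$ by $\alpha'^{\,l}$. Up to a scalar, this replaces $H_{ij}$ by $\alpha^i\alpha'^{\,j}H_{ij}$. Choosing $(\alpha/\alpha')^r=\gamma$ and $\alpha\alpha'=\beta$ gives the claim.

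\smallskip
{\bf Step 2: Narrow Gaussian windows.}
Fix $0<\theta_1<\dots<\theta_M<1$, and for large $T$ take
\[
\hw^{(s)}_l=T^{-(l-\theta_s)^2/2},\qquad0\le l<B .
\]
If $\ell_\rho$ comes from $(s,k,m)$, put $\mu_\rho=k-a+\theta_s$. On its support, $|\ell_{\rho i}|$ equals $T^{i\mu_\rho}$ times a factor depending only on $\rho$ and a factor depending only on $i$. Because the pattern is simple, the $\mu_\rho$ are strictly increasing. We give the coordinate rows, if present, any values $\mu_\rho$ that preserve this.

Put $\eta_g=\mu_{3g-1}$ for $1\le g\le r$. The modified claim is unaffected by rescaling rows and coordinates. We rescale them by positive factors so that the largest entry of each row has modulus $1$ and
\begin{equation}\label{ratio}
|\ell_{\rho,g}/\ell_{\rho,g-1}|=T^{\mu_\rho-\eta_g}\qquad\text{whenever $g-1,g$ lie in the support of }\ell_\rho .
\end{equation}
Let $T\to\infty$ and use \eqref{chain}. For $\rho\notin I$, the row $\ell_\rho$ tends to a unimodular multiple of the coordinate $u_{\lfloor\rho/3\rfloor}$. The row $\ell_{3g-1}$ tends to a combination of $u_{g-1}$ and $u_g$ with unimodular coefficients, unless it is the coordinate row $u_r$. So the rows indexed by $I$ are independent, and we may normalize $p_0=1$. Then $p$ converges and $|p_i|\to1$ for all $i$, except that $p_r=0$ if $\ell_{3r-1}=u_r$. In every case $|\ell_\rho(p)|\to1$ for $\rho\notin I$.

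\smallskip
{\bf Step 3: Elimination of $v'$.}
Choose $w'$ in the same way, with a parameter $T'$. Full rank is an open condition, so we may fix a large $T$ and pass to the limit $T'\to\infty$. The equation for $\rho\notin I$ becomes
\[
\frac{\ell_\rho(v)}{\ell_\rho(p)}+\frac{v'_i}{p'_i}=0,\qquad i=\lfloor\rho/3\rfloor .
\]
These equations determine $v'_0,\dots,v'_{r-1}$ from $v$. The entry $v'_r$ is determined by the equation for $\rho=3r$, or by $H_{0r}=v'_r+v_0p'_r=0$. So a solution is trivial if $v\in\C p$.

For $2\le\rho\le3r-1$, define forms vanishing at $p$ by
\[
f_\rho=\ell_\rho\quad(\rho\in I),\qquad f_\rho(v)=\frac{\ell_\rho(v)}{\ell_\rho(p)}-\frac{v_i}{p_i}\quad(\rho=3i,\ 3i+1).
\]
The limiting system implies $f_{3i}=f_{3i+1}$ for $0<i<r$, and $H_{11}=0$ then implies $f_3=f_4=0$. It remains to show that each of the following systems of $r$ equations forces $v\in\C p$:
\begin{align}
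&f_{3j-1}=0,&&f_{3i}-f_{3i+1}=0\quad(1\le i<r),\qquad\text{for a fixed }j\in[1,r];\label{sysA}\\
&f_3=0,\quad f_4=0,&&f_{3i}-f_{3i+1}=0\quad(2\le i<r).\label{sysB}
\end{align}

\smallskip
{\bf Step 4: A dominant diagonal.}
Complete $p$ to a basis by $q_g=(0,\dots,0,p_g,\dots,p_r)$ for $0<g<r$ and $q_r=e_r$. We claim that
\begin{equation}\label{size}
|f_\rho(q_g)|=O\big(T^{-|\mu_\rho-\eta_g|}\big),\qquad\text{and}\qquad|f_\rho(q_g)|\sim T^{-|\mu_\rho-\eta_g|}\ \text{ if }g=\lceil\rho/3\rceil .
\end{equation}
If $\eta_g\ge\mu_\rho$, then $f_\rho(q_g)$ is $\sum_{k\ge g}\ell_{\rho k}(q_g)_k$, up to a factor whose modulus tends to $1$. If $\eta_g<\mu_\rho$, then $f_\rho(q_g)=f_\rho(q_g-p)$ is $-\sum_{k<g}\ell_{\rho k}p_k$, up to such a factor. In both cases \eqref{ratio} gives the upper bound. For $g=\lceil\rho/3\rceil$, the term $k=g$, respectively $k=g-1$, is present by \eqref{chain}. It has the stated size and dominates the other terms. The same is immediate for the coordinate row $\ell_{3r-1}=u_r$. This proves \eqref{size}.

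Put $c=\eta_j$ for \eqref{sysA}, and take any $c\in(\mu_3,\mu_4)$ for \eqref{sysB}. In each equation, let $\rho^*$ be the index occurring in it for which $\mu_{\rho^*}$ is farthest from $c$, and put $g^*=\lceil\rho^*/3\rceil$. For the equation $f_{3i}-f_{3i+1}=0$ we have $g^*=i$ if $\mu_{3i}<c$, and $g^*=i+1$ otherwise. So in either system $g^*$ takes each value $1,\dots,r$ once.

Use the basis $T^{\kappa|\eta_g-c|}q_g$ modulo $p$. By \eqref{size}, the contribution of $f_\rho$ to the $g$-th coefficient has exponent at most
\[
\kappa|\eta_g-c|-|\mu_\rho-\eta_g|.
\]
For $\kappa=1$ this is at most $|\mu_\rho-c|$, with equality exactly when $\mu_\rho$ lies in the closed interval between $c$ and $\eta_g$. Within one equation, the maximizers $(\rho,g)$ for $\kappa=1$ are therefore the pairs $(\rho^*,g)$ with $\mu_{\rho^*}$ between $c$ and $\eta_g$. Among these, $g^*$ is the unique one that minimizes $|\eta_g-c|$. Hence, for a fixed $\kappa$ slightly below $1$, the pair $(\rho^*,g^*)$ is the only maximizer, and \eqref{size} is sharp for it.

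Divide each equation by the corresponding power of $T$, and order the equations by $g^*$. The resulting $r\times r$ matrix has diagonal entries whose moduli tend to $1$, and off-diagonal entries tending to $0$. It is invertible for large $T$. This proves (1).

\smallskip
{\bf Step 5: Proof of (2).}
It suffices to find $(w,w')$ for which the functionals $\ell_\rho[H]$, $H_{0r}$ and $H_{r0}$ are independent on complex matrices. Use the windows of Step 2, but rescale the primed rows with numbers $\eta_g\in(\mu_{3g-1},\mu_{3g})$. As $T'\to\infty$, every $\ell'_\rho$ now tends to a unimodular multiple of $u_{\lfloor\rho/3\rfloor}$. In the limit each functional acts on a single column of $H$. The forms acting on columns $0$, $i$ (for $0<i<r$) and $r$ are
\[
\{\ell_1,\ell_2,u_r\},\qquad\{\ell_{3i},\ell_{3i+1},\ell_{3i+2}\},\qquad\{u_0,\ell_{3r}\}.
\]
Take their minors in the coordinates $(0,1,r)$, $(i-1,i,i+1)$ and $(0,r)$, respectively. In each minor the diagonal term is nonzero by \eqref{chain}. It dominates for large $T$ by the rearrangement inequality. So each family is independent.
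\end{proof}

We can now prove the second main theorem.

\begin{theo}\label{lower}
Let $2\le B\le\lceil\frac N2\rceil$, and let $\Omega$ be a simple pattern with $\#\Omega<\lfloor\frac{3N}2\rfloor$. For generic $B$-bandlimited windows, the set $\F$ has an interior point in $\X$.
\end{theo}

\begin{proof}
Let $\epsilon_0=0$ for odd $N$ and $\epsilon_0=-1$ for even $N$. Then $\epsilon(0,n)\le\#\Omega-3n\le\epsilon_0$. Choose a shortest interval $[a,b]$ with $\epsilon(a,b)\le\epsilon_0$. Add measurements at frequency $a$, each with a new window, until equality holds. This keeps the pattern simple and lowers no excess. It suffices to treat the enlarged pattern, since its set $\F$ is smaller and generic old windows extend to generic tuples of old and new windows. We may thus assume that
\begin{equation}\label{minimal}
\epsilon(a,b)=\epsilon_0,\qquad\text{and every proper subinterval of $[a,b]$ has excess}>\epsilon_0 .
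\end{equation}
By Lemma \ref{bad}(1), it suffices to find an open set of bad parameters for some interval. We use the following standard fact: if a linear map is onto and $H$ is in its kernel, then every nearby linear map has an element near $H$ in its kernel. Note also that $\tr(E_\tau HE_\tau^*)\to\tr H$ as $\tau\to0$. Put $\delta=\arg(\tau_0\overline{\tau_n})$.

\smallskip
{\bf Case I: $r=1$.}
At $\tau=0$, a crossing row has coefficient ratio $\omega^m\hw^{(s)}_{l+1}/\hw^{(s)}_l$, and different rows have different pairs $(s,l)$. So for generic windows and small $\tau$, the reduced rows are pairwise independent. Their number is three for odd $N$ and two for even $N$. In both cases Lemma \ref{bad}(2) imposes three real linear equations on a Hermitian $2\times2$ matrix, so there is a solution $H\ne0$. In the basis given by two of the rows, $H$ has zero diagonal. Hence $H$ and $-H$ are both Lorentzian, and one of them satisfies the trace condition. All small $\tau$ with nonzero entries are bad.

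From now on $r\ge2$.

\smallskip
{\bf Case II: $[a,b]$ is critical, possibly after reversing the order of the coordinates.}
Reversal preserves the shape \eqref{row} of the rows, with reversed window coefficients and $\overline\omega$ in place of $\omega$. It is needed only for even $N$, where it preserves $\X$: for odd $N$ the interval is critical by \eqref{minimal}.

Lemmas \ref{key} and \ref{regular} show that $\Lambda$ is onto and give a Lorentzian $H\in\ker\Lambda$ of positive trace. Take $\tau$ small, and for even $N$ also take $\delta$ near $0$. The linear conditions of Lemma \ref{bad}(2) are then a small perturbation of $\Lambda$, the last one being $\Im(e^{\ii\delta}H_{0r})=0$ for even $N$. So all these $\tau$ are bad.

From now on $N$ is even and Case II does not apply.

\smallskip
{\bf Case III: some proper subinterval $[a',b']$ with $r'=b'-a'\ge2$ is minimal among the intervals of excess $\le0$.}
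By \eqref{minimal} its excess is $0$, so it is critical. We work with $[a',b']$ in place of $[a,b]$. Lemmas \ref{key} and \ref{regular} give a Lorentzian $H\in\ker\Lambda$ of positive trace. Choose $\delta_0$ with $e^{\ii\delta_0}H_{0r'}\in\R$. By Lemma \ref{key}(2), the map $\Lambda$ remains onto when we append the functional $\Im(e^{\ii\delta_0}H_{0r'})$. Hence all small $\tau$ with $\delta$ near $\delta_0$ are bad. Such $\tau$ exist because $[a',b']\ne[0,n]$.

\smallskip
{\bf Case IV: none of the above.}
Since Case II fails, some proper initial subinterval and some proper final subinterval of $[a,b]$ have excess $0$. Since Case III fails, each of them contains a link of excess $0$. Counting rows gives
\[
\epsilon(a,g)+\epsilon(g-1,b)=\epsilon(a,b)+\epsilon(g-1,g)\qquad(a+1<g<b).
\]
By \eqref{minimal}, every interior link therefore has positive excess. So $\nu(a,a+1)=\nu(b-1,b)=3$.

Some row is supported in $[a+1,n]$, as otherwise $\nu(a,b)=\nu(a,a+1)=3$, whereas $\nu(a,b)=3r-1\ge5$. It follows that exactly two reduced rows of $[a,b]$ involve $u_0$. Likewise exactly two involve $u_r$. These are the first two and the last two rows, so no row involves both. For generic windows and small $\tau$, the four rows are multiples of
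\[
u_0-c_1,\qquad u_0-c_2,\qquad u_r-c_3,\qquad u_r-c_4,
\]
where the $c_j$ are linear forms in $u'=(u_1,\dots,u_{r-1})$.

At $\tau=0$, the forms $c_1-c_2$ and $c_3-c_4$ are generically nonzero, as in Case I. Multiplying each $\hw^{(s)}_l$ by $e^{\ii l\phi}$ and each $u_j$ by $e^{-\ii j\phi}$ multiplies $(c_1-c_2)\overline{(c_3-c_4)}$ by $e^{\ii r\phi}$. So the real part of this product is a nonzero rational function of the windows and $u'$. For generic windows, fix $u'$ at which it is nonzero, and put $\vartheta=\arg(c_1-c_2)$ and $\vartheta'=\arg(c_3-c_4)$. Then $\cos2(\vartheta-\vartheta')>-1$, so for $\delta=0$ there is $\psi$ with
\begin{equation}\label{signs}
\sin2(\vartheta-\psi)\,\sin2(\vartheta'-\psi-\delta)>0 .
\end{equation}
Fix any small $\tau$ with $\delta$ near $0$. Then \eqref{signs} holds on a nonempty open set of pairs $(u',\psi)$.

For such a pair, put $u_0=te^{\ii\psi}$ and $u_r=t'e^{\ii(\psi+\delta)}$ with $t,t'\in\R$. Then $\tau_0\overline{\tau_n}u_0\overline{u_r}$ is real, so $E_\tau u$ is an analytic signal $x$ up to a phase. Let $\tilde u_0$ be the reflection of $u_0$ in the line through $c_1,c_2$. Let $\tilde u_r$ be the reflection of $u_r$ in the line through $c_3,c_4$. The vectors
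\[
y=E_\tau(\tilde u_0,u',u_r),\qquad y'=E_\tau(u_0,u',\tilde u_r)
\]
have the same measurements as $x$.

By \eqref{signs}, the directions of $u_0$ and $u_r$ are not parallel to the respective lines. So for suitable signs of $t,t'$ and all large $|t|,|t'|$, we have $|\tilde u_0|\le|u_0|$ and $|\tilde u_r|\le|u_r|$. Moreover, as $|t|,|t'|\to\infty$,
\[
\frac{y_0\overline{y_n}}{x_0\overline{x_n}}=\frac{\tilde u_0}{u_0}\to e^{2\ii(\vartheta-\psi)},\qquad
\frac{y'_0\overline{y'_n}}{x_0\overline{x_n}}=\overline{\Big(\frac{\tilde u_r}{u_r}\Big)}\to e^{-2\ii(\vartheta'-\psi-\delta)} .
\]
By \eqref{signs} the two imaginary parts have opposite signs. Hence some proper convex combination $X$ of $yy^*$ and $y'y'^*$ has $X_{0n}\in\R$. This $X$ is feasible and $\tr X\le\|x\|^2$. It differs from $xx^*$ because $y$ is not a multiple of $x$. Letting $u',\psi,t,t'$ vary, Fubini's theorem shows that $\tau$ is bad.
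\end{proof}

\begin{proof}[Proof of Proposition \ref{zariski}]
Let $P\in\C[x_0,\dots,x_n]$ vanish at all ambiguous signals. These form a cone, so we may assume that $P$ is homogeneous. Since $N$ is odd, every vector of $\C^{n+1}$ is analytic up to a phase. So $P$ vanishes at every vector that shares its measurements with a nonproportional vector.

Enlarge the pattern and choose $[a,b]$ as in \eqref{minimal}, and let $\tau$ be small. Suppose that $p,v$ are independent and that $\ell[pv^*+vp^*]=0$ for all reduced rows. Then $E_\tau(p+tv)$ and $E_\tau(p-\overline tv)$ have the same measurements for all $t\in\C$. Hence $P\circ E_\tau$ vanishes on the span of $p$ and $v$. If $r=1$, the matrix $H$ of Case I has the form $pv^*+vp^*$, so $P\circ E_\tau=0$.

Let $r\ge2$. Near the pair given by Lemma \ref{key}, the pairs $(p,v)$ as above form a real analytic manifold. At $\tau=0$, its tangent space projects onto the space of vectors $\delta p$ on which the functionals \eqref{diff} vanish. That space spans $\C^{r+1}$ over $\C$, and the spanning property persists for small $\tau$. So the complexification of the map $(p,v)\mapsto p$ from this manifold is a submersion, and again $P\circ E_\tau=0$.

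The ranges of the maps $E_\tau$, for small $\tau$, cover an open subset of $\C^{n+1}$. Therefore $P=0$.
\end{proof}

\subsection{The third main result: the schemes of Li, Wang and Han}
We now drop the genericity of the windows and return to the measurement sets of \cite[Theorems 3.5 and 3.8]{LWH}. The result concerns the feasible set \eqref{feas}. It makes no claim about trace minimization.

\begin{theo}\label{special}
Let $\hw_0\hw_1\ne0$ and let $m_1,m_2,m_3$ be distinct positions. In each of the following cases, there is a nonempty open set of analytic signals that are not semidefinitely determined.

\textup{(1)} $N$ is odd, $\w$ is $B$-bandlimited with $2\le B\le\lceil\frac N2\rceil$, and the measurements are a proper subset of \eqref{scheme}, with $\w^{(j)}=\w$ for all $j$.

\textup{(2)} $N$ is even, $\w$ and $\w'$ are analytic windows with $\hw_0\hw'_n\ne\hw_n\hw'_0$, and the measurements are $|\widehat y^{\,\w}_{n,0}|$, $|\widehat y^{\,\w'}_{n,0}|$ and $|\widehat y^{\,\w}_{k,m_j}|$ for $1\le k\le n-1$, $j=1,2,3$.
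\end{theo}

\begin{proof}
We first find a block of coordinates on which the rows supported in the block generically admit a second feasible matrix. In (1) we may assume that just one measurement is omitted, say at frequency $k$. Take the block $(x_k,\dots,x_n)$. If $k=n$, then $|x_n|$ is unconstrained on this block. If $k<n$, then $x_k$ may be reflected in the line through the centres of the two remaining circles. In (2), take the block $(x_0,x_n)\in\R^2$. The first two measurements are the moduli of two independent real forms on it, and we may change the sign of one of the forms.

Now add the remaining coordinates in decreasing order. Each new coordinate $x_i$ comes with three rows $x_i+\alpha_{ij}$, as in the proof of Theorem \ref{upper}. Suppose that, on a set of positive measure, the current block $x$ has a feasible matrix $X\ne xx^*$. Discarding a null set, we may assume that the points $a_j=-\alpha_{ij}(x)$ are noncollinear.

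Represent $\frac12(X+xx^*)$ as the Gram matrix of vectors $\xi$ in an infinite-dimensional Hilbert space, and put $A_j=-\alpha_{ij}(\xi)$. Since this Gram matrix dominates $\frac12xx^*$, the $A_j$ are noncollinear over $\R$. By Lemma \ref{spheres}, for an open set of values $x_i$ there is a vector $\xi_i$ that fits the three new measurements. The enlarged Gram matrix is feasible, and it differs from the lifted signal already on the old block. By Fubini's theorem, the enlarged block again has a second feasible matrix on a set of positive measure. Induction finishes the proof.
\end{proof}

\section{Conclusion}
For generic windows of bandlimit $2\le B\le\lceil\frac N2\rceil$, each sampled at most once per frequency, the least number of STFT magnitudes from which PhaseLift recovers a generic analytic signal is $\lfloor\frac{3N}2\rfloor$. In this setting the count $3\lfloor\frac N2\rfloor+1$ of Li, Wang and Han cannot be lowered for odd $N$, and it can be lowered by exactly one for even $N$. We have not determined whether the lower bound extends to a single generic window with an arbitrary pattern. Our proof uses that distinct measurements have distinct numbers $\mu_\rho$, and this fails when one window is sampled twice at the same frequency.

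\end{document}
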